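# A dimension-free calibration theorem for Bayesian logistic regression with log-concave priors and concentrated logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian versions of the group lasso are recommended for classification because they are believed to give reliable standard errors. This paper examines when that belief is correct. We consider logistic regression with a fixed design, independent responses and any log-concave prior. Suppose that, up to probability $\varepsilon$, the posterior places every fitted logit within $\delta$ of its true value. We prove that the equal-tailed credible interval of any function of the coefficients covers the sampling median of its posterior median with at least the nominal probability, less $C(\delta^{1/3}+\varepsilon)$. The constant $C$ is absolute, the number of coefficients is unrestricted, and the posterior need not be nearly normal. A second version assumes nothing about the response probabilities. It uses a check on the posterior means and standard deviations of the logits, together with a widening factor that we show is sharp. For the group lasso prior, with a bounded, well-conditioned sub-Gaussian design, bounded total signal, bounded group sizes and a suitable non-random penalty, the result applies with nearly $n^2$ coefficients. Spike and slab priors are covered when the posterior concentrates on one model. Counterexamples show that neither log-concavity nor concentration of the logits can be dropped, and that Hellinger consistency is no substitute.

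**Keywords**

Bayesian group lasso, credible interval, isoperimetry, log-concave prior, logistic regression, posterior median, standard error

## 1 Introduction

Imaging studies of Alzheimer's disease record several measurements on each of a hundred or more brain regions, often for only a few hundred subjects. The investigator wants to classify the subjects and to report how strongly each region is associated with the disease. Each reported effect needs an error bar, which should reflect how far the estimate might move if the study were repeated.

The group lasso [1, 2] suits such data because it treats the measurements of a region as a unit. Its uncertainty is hard to assess, since lasso-type estimators have non-normal limits and the usual bootstrap can be inconsistent [3, 4]. Bayesian formulations were proposed partly for this reason [5–7]. Majumder, Maiti and Datta [8] developed a logistic version with a spike and slab prior and applied it to data from the Alzheimer's Disease Neuroimaging Initiative. They select regions by the posterior median, assess significance by credible intervals, and name reliable uncertainty estimates as the main advantage of the method. Their theorem, following Jiang [9], gives contraction in Hellinger distance. It does not address error bars.

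Posterior error bars are usually justified by a Bernstein–von Mises theorem. For logistic regression with a Gaussian design, Katsevich [10] proves one when the number $p$ of coefficients satisfies $p^2\ll n$. For spike and slab priors with $s_0$ active coefficients, Li and Lu [11] use the condition $s_0^2\log p=o(n)$. These theorems give a full normal approximation, but they need the slab to be locally negligible, which excludes substantial lasso shrinkage. Sáenz and Sur [12] describe finite-dimensional posterior marginals for random designs with $p$ proportional to $n$. Other authors replace the posterior standard deviation by a frequentist estimate [13, 14] or average the posterior over bootstrap samples [15].

With a Gaussian prior and Gaussian noise, posterior spread is known to exceed sampling variability in any dimension, although bias may still spoil coverage [16, 17]. We establish a principle of this kind for binary responses, all log-concave priors and all functions of the coefficients. Its main hypothesis concerns only the $n$ fitted logits. When their posterior concentrates uniformly at the truth, a credible interval can lose coverage, beyond a vanishing remainder, only through the median bias of the posterior median. Median bias also governs the confidence procedures of Kuchibhotla et al. [18], which split the sample. Our result concerns the ordinary credible interval.

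The proof does not approximate the posterior. It plays an isoperimetric inequality for the posterior against a new one for the binary data. The latter adapts Bobkov's method [19] to obtain the Gaussian constant for arbitrary response probabilities when individual influences are small.

Section 2 describes the priors and the linear model benchmark, and Section 3 sets up the logistic problem. Section 4 states the calibration theorems. Section 5 gives two counterexamples, Section 6 treats the group lasso prior in high dimensions, and Section 7 concludes. The proofs are in the supplemental material that follows.

## 2 Bayesian group lasso

Let $\beta\in\mathbb R^p$ consist of groups $\beta_1,\dots,\beta_G$ of sizes $m_1,\dots,m_G$. The group lasso prior [6] has density

$$\pi(\beta)\propto\exp\Big\{-\lambda\sum_{g=1}^G\|\beta_g\|\Big\},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Throughout, $\lambda$ does not depend on the responses.

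A probability measure is *log-concave* if it has a log-concave density on some affine subspace. Examples are (1), Gaussian and elastic net priors, and their restrictions to convex sets. The spike and slab prior [7, 8] sets a random collection of groups to zero and uses (1) for the rest. It is not log-concave, but it becomes so once we condition on the set of active groups.

**2.1 The linear model.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $I(u)=\phi(\Phi^{-1}(u))$. Suppose we fit the model $N(X\beta,I_n)$ with a log-concave prior, or with a flat prior giving a proper posterior. Write $\Pi_y$ for the posterior given $y$.

For a Borel set $A$, the gradient of $\Pi_y(A)$ in $y$ is $\operatorname{Cov}_y(1_A,X\beta)$. By Lemma 1 below, its norm is at most $I(\Pi_y(A))$. Hence $\Phi^{-1}(\Pi_y(A))$ is 1-Lipschitz unless it is identically infinite. An estimate of this type is used in differential privacy by Gopi et al. [20].

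The Gaussian isoperimetric inequality [21] says that a set of Gaussian measure $\Phi(a)$ has an open $z$-neighborhood of measure at least $\Phi(a+z)$. Thus, if $Y\sim N(\mu,I_n)$ for any $\mu$, then for $z>0$,

$$P\{\Pi_Y(A)<\tfrac12\}\le\Phi(b)\quad\Longrightarrow\quad P\{\Pi_Y(A)\le\Phi(-z)\}\le\Phi(b-z).\tag{2}$$

This direct consequence of known inequalities is our benchmark. Both steps break down for logistic regression. The curvature of the likelihood can vanish, and Euclidean Lipschitz functions of binary variables have no dimension-free concentration.

## 3 Error bars with logistic regression

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed. Write

$$\eta_i=x_i^T\beta,\qquad \psi(t)=\log(1+e^t),\qquad \sigma=\psi'.$$

Then $\sigma'(t)=1/\{4\cosh^2(t/2)\}$, and $\log\sigma'$ is 1-Lipschitz. For a proper prior $\pi$ and $y\in\{0,1\}^n$, the posterior is

$$\Pi_y(d\beta)\propto\exp\Big\{\sum_{i=1}^n[y_i\eta_i-\psi(\eta_i)]\Big\}\pi(d\beta).$$

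The responses $Y_i$ are independent Bernoulli$(q_i)$ variables, with variances $v_i=q_i(1-q_i)$. The $q_i$ need not follow the logistic model.

Let $f(\beta)$ be any real Borel function, such as a coefficient, an odds ratio or the norm of a group. Its posterior quantiles are $Q_u=\inf\{t:\Pi_Y(f\le t)\ge u\}$. The reported estimate and interval are

$$\hat\theta=Q_{1/2},\qquad \mathrm{CI}_z=[Q_{\Phi(-z)},Q_{\Phi(z)}].$$

The nominal error probability is $2\Phi(-z)$.

A *sampling median* $\theta_0$ is any median of the distribution of $\hat\theta$ over repeated responses. A standard error describes the variation of an estimator about its own center. Coverage of $\theta_0$ is therefore the natural test of an error bar, and it separates variability from shrinkage bias.

## 4 Posterior calibration

For non-random numbers $\eta_i^\circ$ and $\delta>0$, define the convex set

$$K=\{\beta:\ |x_i^T\beta-\eta_i^\circ|\le\delta\text{ for all }i\}.$$

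Consider the following conditions.

1. There is a Borel set $D$ with $\pi(D)>0$ such that $\pi(\cdot\mid D)$ is log-concave.
2. For some $\varepsilon\ge0$, $P\{\Pi_Y(D\cap K)\ge1-\varepsilon\}\ge1-\varepsilon$.
3. For some $\kappa\ge1$, $v_i\le\kappa^2\sigma'(\eta_i^\circ)$ for all $i$.

For a log-concave prior, take $D=\mathbb R^p$. For a spike and slab prior, take $D$ to be the event that a given set of groups is exactly the active set. If the $\eta_i^\circ$ are the true logits, Condition 3 holds with $\kappa=1$.

**Theorem 1.** *Assume Conditions 1–3. For each $b_0\ge0$ there is a constant $C$, depending only on $b_0$, such that the following hold for all $z>0$ and $b,b_+,b_-\in[-b_0,b_0]$.*

(i) *If $A$ is a Borel set with $P\{\Pi_Y(A)<1/2\}\le\Phi(b)$, then*

$$P\{\Pi_Y(A)\le\Phi(-z)\}\le\Phi(b-z/\kappa)+C(\delta^{1/3}+\varepsilon).$$

(ii) *If $f$ and the number $t$ satisfy $P(\hat\theta>t)\le\Phi(b_+)$ and $P(\hat\theta<t)\le\Phi(b_-)$, then*

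$$P(t\notin\mathrm{CI}_z)\le\Phi(b_+-z/\kappa)+\Phi(b_--z/\kappa)+C(\delta^{1/3}+\varepsilon).$$

*In particular, for every $f$ and with an absolute constant $C$,*

$$P(\theta_0\notin\mathrm{CI}_z)\le2\Phi(-z/\kappa)+C(\delta^{1/3}+\varepsilon).\tag{3}$$

Neither $n$ nor $p$ appears in these bounds. To interpret (ii), take $\kappa=1$ and let $t$ be the true value of $f$. If $P(\hat\theta=t)=0$ and $P(\hat\theta>t)=\Phi(b)$, the leading term is $\Phi(b-z)+\Phi(-b-z)$. This is the error probability of the usual interval for a normal estimator with known variance and standardized bias $b$. Here it is an upper bound, whatever the shape of the posterior.

The next result allows $\delta$ to be large and gives a bound on variances.

**Theorem 2.** *Let $\pi$ be log-concave with $\pi(K)=1$.*

(i) *Under Condition 3, every $f$ with finite posterior second moments satisfies*

$$\operatorname{Var}\{E(f\mid Y)\}\le\kappa^2e^{5\delta}\,E\{\operatorname{Var}(f\mid Y)\}.$$

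(ii) *If $K=\{\max_i|\eta_i|\le B\}$, then for arbitrary $q_i$, part (i) holds with factor $e^{5B}$. Moreover, for every $f$ and $z>0$,*

$$P(\theta_0\notin\mathrm{CI}_z)\le4\exp(-z^2e^{-9B}/32).$$

Conditions 2 and 3 involve unknown quantities. They can be replaced by a check on the posterior output. Let $\mathcal E$ be the event that every $\eta_i$ has posterior mean in $[-B,B]$ and posterior standard deviation at most $s$, where $B,s>0$ are fixed in advance.

**Theorem 3.** *Let $\pi$ be log-concave and $n\ge2$. For every design, all $q_i$ and every $f$, there is a non-random number $\theta^\circ$ such that, for all $z>0$,*

$$P(\mathcal E\text{ and }\theta^\circ\notin\mathrm{CI}_z)\le2\Phi\Big(-\frac z{\cosh(B/2)}\Big)+C_B\Big\{(s\log n)^{1/3}+\frac1n\Big\},$$

*where $C_B$ depends only on $B$. If $P(\mathcal E)\ge1-\varepsilon$, the same bound plus $C_B\varepsilon$ holds for $P(\theta_0\notin\mathrm{CI}_z)$. Over the class of log-concave priors, $\cosh(B/2)$ cannot be replaced by a smaller number.*

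## 5 Counterexamples

We now show what happens when a hypothesis is removed. In both scenarios the logistic model is correct, the groups have size one, and $f(\beta)=\beta_1$.

**Theorem 4.** *Fix $\lambda,z,a>0$.*

(S1) *Under the prior (1), there is a design with entries in $\{-1,0,1\}$ for which, at the true value $\beta^*=0$, zero is a sampling median and $P(0\in\mathrm{CI}_z)<a$. The design can be chosen so that the squared Hellinger distance from the truth, averaged over subjects, is below $a$ with posterior probability one.*

(S2) *Let $p=1$ and $x_i=1$. Let the prior be the equal mixture of a point mass at zero and (1), and let $\beta^*=2(\sqrt{\log n}+a)/\sqrt n$. Conditions 2 and 3 hold with $D=\mathbb R$, $\kappa=1$ and $\delta,\varepsilon\to0$, but*

$$\limsup_{n\to\infty}P(\theta_0\in\mathrm{CI}_z)\le\Phi(a).$$

In (S1) the estimator has no median bias, yet a null coefficient is almost always declared significant. By (2), this cannot occur in the linear model for any design. The construction uses incidental parameters in the manner of Neyman and Scott [22]. In (S2), the spike alone brings coverage down to about one half when $a$ is small, at any nominal level.

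## 6 Application to the group lasso prior

We next verify Condition 2 for the prior (1). Fix $R,L,m>0$ and $c\in(0,1)$. All other quantities may vary with $n$. Assume the following.

4. The pairs $(x_i,Y_i)$ are independent and identically distributed and follow the logistic model with coefficient $\beta^*$. Also $|x_{ij}|\le1$, $m_g\le m$ and $\sum_g\|\beta_g^*\|\le R$.
5. For every $u$, $Ee^{u^Tx_1}\le e^{L^2\|u\|^2/2}$ and $E(u^Tx_1)^2\ge\|u\|^2/L^2$.
6. $1\le\lambda\le n^{1-c}$ and $p\le n^{-c}\max(n,\lambda^2)$.

The bounds on the covariates and the total signal are those used in [8]. Condition 6 allows $p=n^{1-c}$ for every listed penalty, including $\lambda$ of order $\sqrt n$ when $c<1/2$, where the non-normal limits of [3] arise. With the largest penalty it allows $p=n^{2-3c}$.

**Theorem 5.** *Assume the prior (1) and Conditions 4–6.*

(i) *There is $C=C(R,L,m,c)$ such that, with probability tending to one over the design $X$,*

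$$P(\theta_0\notin\mathrm{CI}_z\mid X)\le2\Phi(-z)+Cn^{-c/18}$$

*for every $f$ and $z>0$. Here $\theta_0$ is a sampling median conditional on $X$.*

(ii) *Suppose $\beta_g^*=0$ and the covariates of group $g$ are independent of the other covariates. If $f$ is a coordinate of $\beta_g$, then for each $z>0$,*

$$\limsup_{n\to\infty}P(0\notin\mathrm{CI}_z)\le2\Phi(-z).$$

Part (ii) concerns the true coefficient. For such inactive regions, it justifies judging significance by the credible interval.

## 7 Discussion

For log-concave priors, the belief that Bayesian error bars are reliable has a precise and correct form. When the fitted logits are uniformly accurate, credible intervals are asymptotically at least wide enough for the sampling variability of the posterior median, in any dimension. Both $\theta_0$-covering intervals from two independent sets of responses contain a common point. So (3) with $\kappa=1$ also gives the overlap criterion of Huggins and Miller [15], up to the remainder, without bagging.

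The results have limits. They do not remove shrinkage bias, which can be large for active coefficients. Except in Theorem 5(ii), they condition on the design. They do not cover an estimated penalty, or a spike and slab posterior that remains divided among models. Finally, we have not optimized the exponent $1/3$ or the constants, so the bounds are not numerical guarantees for a study of a few hundred subjects.

## Supplemental material

Write $y^i$ for $y$ with coordinate $i$ flipped, and $\Delta_iW(y)=W(y^i)-W(y)$. Constants may change from line to line. For $|b|\le b_0$ and $a,z>0$, differentiation in $\log a$ gives

$$|\Phi(b-az)-\Phi(b-z)|\le C(b_0)|\log a|.\tag{4}$$

The function $I$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I<-2$. Hence it is concave and $I(u)\ge u(1-u)$.

Call $u,u'\in(0,1)$ *$h$-close* if both $u/u'$ and $(1-u)/(1-u')$ lie in $[e^{-h},e^h]$. Any two points between them are then $h$-close too. Since $I(u)/u$ decreases, $I(u)/(1-u)$ increases and $(\Phi^{-1})'=1/I$, such points satisfy

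$$I(u)\le e^hI(u'),\qquad|\Phi^{-1}(u)-\Phi^{-1}(u')|\le2h.\tag{5}$$

### A.1 Sensitivity of the posterior

**Lemma 1.** *Suppose the density of $\zeta$ on an affine subspace is $e^{-\|\zeta\|^2/2}$ times a log-concave function. If $H$ is $\ell$-Lipschitz on the support of $\zeta$, then for every event $A$,*

$$\operatorname{Var}H(\zeta)\le\ell^2,\qquad|\operatorname{Cov}(1_A,H(\zeta))|\le\ell\,I(P(A)).$$

*Proof.* Caffarelli's contraction theorem [23] states that such a $\zeta$ is a 1-Lipschitz image of a standard normal vector. By Gaussian isoperimetry, $H(\zeta)$ therefore has the law of $T(Z)$, where $Z\sim N(0,1)$ and $T$ is nondecreasing and $\ell$-Lipschitz. This gives the variance bound.

Choose $a$ with $P(Z>a)=P(A)$. Rearrangement, followed by the monotonicity of $\ell Z-T(Z)$, gives

$$\operatorname{Cov}(1_A,H(\zeta))\le\operatorname{Cov}(1_{Z>a},T(Z))\le\ell\operatorname{Cov}(1_{Z>a},Z)=\ell\,I(P(A)).$$

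Apply the same argument to $-H$. ∎

**Lemma 2.** *Let $\pi$ be log-concave with $\pi(K)=1$, and put $w_i=\min_{|t-\eta_i^\circ|\le\delta}\sigma'(t)$. For every $y$,*

$$\sum_iw_i\{\Delta_iE_yf\}^2\le e^{4\delta}\operatorname{Var}_yf.\tag{6}$$

*If $0<\pi(A)<1$ and $W(y)=\Phi^{-1}(\Pi_y(A))$, then*

$$|\Delta_iW|\le4\delta,\qquad\sum_iw_i(\Delta_iW)^2\le e^{8\delta}.\tag{7}$$

*Proof.* Linear images of log-concave measures are log-concave [24], and $\psi(t)-w_it^2/2$ is convex on the relevant interval. So Lemma 1 applies to $\zeta=(\sqrt{w_i}\eta_i)_i$ under $\Pi_y$.

We have

$$\frac{d\Pi_{y^i}}{d\Pi_y}=g_i(\eta_i):=\frac{e^{(1-2y_i)\eta_i}}{E_ye^{(1-2y_i)\eta_i}}.$$

On that interval, $e^{-2\delta}\le g_i\le e^{2\delta}$ and $|g_i'|\le e^{2\delta}$. For a unit vector $a$, the function $H=\sum_ia_i\sqrt{w_i}\,g_i(\eta_i)$ is thus $e^{2\delta}$-Lipschitz in $\zeta$. Also

$$\sum_ia_i\sqrt{w_i}\,\Delta_iE_yf=\operatorname{Cov}_y(f,H).$$

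Cauchy–Schwarz, Lemma 1 and maximization over $a$ give (6).

For $F(y)=\Pi_y(A)$, the covariance bound in Lemma 1 gives instead

$$\sum_iw_i(\Delta_iF)^2\le e^{4\delta}I(F)^2.$$

The bounds on $g_i$ show that $F(y)$ and $F(y^i)$ are $2\delta$-close. By (5), $|\Delta_iW|\le4\delta$ and $|\Delta_iW|\le e^{2\delta}|\Delta_iF|/I(F)$. This proves (7). ∎

### A.2 Isoperimetry for the responses

Bobkov [19] proved the next inequality for fair coins, with $e^h$ replaced by one and no closeness assumption. Bobkov and Götze [25] treat general product measures with a larger fixed constant. We need a constant tending to one. The induction is Bobkov's.

**Lemma 3.** *Let $U:\{0,1\}^n\to(0,1)$ have $h$-close values at adjacent points. Then*

$$I(EU)\le E\Big\{I(U)^2+e^h\sum_iv_i(\Delta_iU)^2\Big\}^{1/2}.$$

*Proof.* Let $n=1$, and put $u=EU$ and $V=\operatorname{Var}U=v_1(\Delta_1U)^2$. Taylor's theorem, $I''=-1/I$ and (5) give

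$$0\le I(u)-EI(U)\le\frac{e^hV}{2I(u)}.$$

Hence $I(u)^2\le\{EI(U)\}^2+e^hV$. Convexity of the Euclidean norm gives the claim.

For general $n$, let $E'$ average over the first $n-1$ coordinates. The two values of $E'U$ are $h$-close, so the case $n=1$ applies to $E'U$. In the resulting inequality, bound $I(E'U)$ by the induction hypothesis and $|\Delta_nE'U|$ by $E'|\Delta_nU|$. Finish with

$$\{(E'S)^2+(E'T)^2\}^{1/2}\le E'(S^2+T^2)^{1/2}.\qquad∎$$

**Lemma 4.** *Suppose $|\Delta_iW|\le d$ and $\sum_iv_i(\Delta_iW)^2\le1$ everywhere. If $P(W<t)\le\Phi(b)$ with $|b|\le b_0$, then for $z>0$,*

$$P(W\le t-z)\le\Phi(b-z)+C(b_0)d^{1/3}.$$

*Proof.* We may assume that $d$ is small in terms of $b_0$. Put

$$h=\sqrt d,\qquad U_x=\sigma\{(x-W)/h\},\qquad H(x)=EU_x.$$

Adjacent values of $U_x$ are $h$-close, and $|\Delta_iU_x|\le e^h|\Delta_iW|\,\partial_xU_x$. Lemma 3 yields

$$I(H(x))\le k(x)+e^{3h/2}H'(x),\qquad k(x)=EI(U_x).$$

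Here $\int k=h\int I(\sigma(x))\,dx\le Ch$.

Let $H(x_0)=1/2$ and define $\tilde H(x)=H(x)+\int_{x_0}^xk$. This function is increasing and lies within $Ch$ of $H$. It is on the same side of $1/2$ as $H$ and at least as far from it. Wherever $0<\tilde H<1$, we therefore have $I(\tilde H)\le I(H)\le e^{3h/2}\tilde H'$. That is,

$$\{\Phi^{-1}(\tilde H)\}'\ge e^{-3h/2}.\tag{8}$$

Put $r=h\log(1/h)$. If $z\le2r$, the claim follows from $P(W\le t-z)\le\Phi(b)$. Otherwise, since $\sigma(-r/h)\le h$,

$$P(W\le t-z)\le H(t-z+r)+h,\qquad H(t-r)\le\Phi(b)+h.$$

Thus $\tilde H(t-r)\le\Phi(b+Ch)$. Either $\tilde H(t-z+r)\le0$, or (8) can be integrated over $[t-z+r,t-r]$. In both cases,

$$P(W\le t-z)\le\Phi\{b+Ch-e^{-3h/2}(z-2r)\}+Ch.$$

By (4), this is at most $\Phi(b-z)+C(h+r)$. Finally, $h+r\le Cd^{1/3}$. ∎

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We may assume that $\delta$ and $\varepsilon$ are small in terms of $b_0$. Let $\tilde\Pi_y$ be the posterior under the log-concave prior $\pi(\cdot\mid D\cap K)$. On the event in Condition 2,

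$$\Pi_Y(A)-\varepsilon\le\tilde\Pi_Y(A)\le\Pi_Y(A)/(1-\varepsilon).\tag{9}$$

If $\pi(A\mid D\cap K)=1$, the probability in (i) is at most $\varepsilon$. If $\pi(A\mid D\cap K)=0$, then $\Phi(b)\ge1-\varepsilon$, which is impossible for small $\varepsilon$.

In the remaining case, put $W=\Phi^{-1}(\tilde\Pi_Y(A))$. Since $(\log\Phi)'$ is bounded away from zero on $(-\infty,1]$, (9) gives an absolute $C_1$ with

$$P(W<-C_1\varepsilon)\le\Phi(b)+\varepsilon\le\Phi(b+C\varepsilon),$$

$$P\{\Pi_Y(A)\le\Phi(-z)\}\le P(W\le-z+C_1\varepsilon)+\varepsilon.$$

If $z\le2C_1\varepsilon$, (i) follows directly from its hypothesis, so let $z$ be larger. Condition 3 gives $v_i\le\kappa^2e^\delta w_i$. By (7), Lemma 4 applies to $W/(\kappa e^{9\delta/2})$ with $d=4\delta$. Hence

$$P\{\Pi_Y(A)\le\Phi(-z)\}\le\Phi\Big(b+C\varepsilon-\frac{z-2C_1\varepsilon}{\kappa e^{9\delta/2}}\Big)+C\delta^{1/3}+\varepsilon.$$

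Now (4) and $\kappa\ge1$ prove (i).

For (ii), take $A_+=\{f\le t\}$ and $A_-=\{f\ge t\}$. If $\Pi_Y(A_+)<1/2$ then $\hat\theta>t$, and if $\Pi_Y(A_-)<1/2$ then $\hat\theta<t$. If $t\notin\mathrm{CI}_z$, one of the two sets has posterior probability at most $\Phi(-z)$. Apply (i) to each. ∎

*Proof of Theorem 2.* The Efron–Stein inequality [21] states that $\operatorname{Var}T(Y)\le\sum_iv_iE(\Delta_iT)^2$. Together with (6) and $v_i\le\kappa^2e^\delta w_i$, it proves (i).

In (ii), $\eta^\circ=0$, so Condition 3 holds with $\kappa=1$. Take $A=A_\pm$ with $t=\theta_0$. Then $\pi(A)>0$, and the case $\pi(A)=1$ is trivial. Otherwise $W=\Phi^{-1}(\Pi_Y(A))$ satisfies $P(W\ge0)\ge1/2$ and, by (7),

$$\sum_i(\Delta_iW)^2\le\Gamma:=4e^{9B}.$$

For any product measure, such a bound implies $P\{\pm(W-EW)\ge x\}\le e^{-x^2/(2\Gamma)}$ [21, Theorem 6.7]. If $EW\ge-z/2$, then $P(W\le-z)\le e^{-z^2/(8\Gamma)}$. If $EW<-z/2$, then $1/2\le e^{-z^2/(8\Gamma)}$. In either case $P(W\le-z)\le2e^{-z^2/(8\Gamma)}$. Add the bounds for the two sets. ∎

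### A.4 Proof of Theorem 3

We use Theorem 2 to construct the centers $\eta_i^\circ$. We may assume $P(\mathcal E)>0$, and that $s\log n$ and $1/n$ are small in terms of $B$. Choose $z_1$ and then $t\le C_B\log n$ so that

$$4\exp(-z_1^2e^{-9(B+1)}/32)=n^{-2},\qquad e^{1-t}\le\min\{n^{-2},\Phi(-z_1)/3\}.$$

We may then assume $ts\le1/2$.

Let $\hat\eta_i$ be the posterior mean of $\eta_i$. A log-concave variable lies more than $t$ standard deviations from its mean with probability at most $e^{1-t}$ [26]. So on $\mathcal E$,

$$\Pi_Y(|\eta_i-\hat\eta_i|>ts)\le e^{1-t}\quad\text{for all }i.\tag{10}$$

In particular, on $\mathcal E$ the set $K_1=\{\max_i|\eta_i|\le B+1\}$ has posterior mass at least $1-1/n$.

Let $\eta_i^\circ$ be a sampling median for the function $\eta_i$ under the prior $\pi(\cdot\mid K_1)$. By Theorem 2(ii), outside an event of probability $1/n$, every $\eta_i^\circ$ lies in its interval $\mathrm{CI}_{z_1}$ under that prior. On $\mathcal E$, (10) places this interval inside $[\hat\eta_i-ts,\hat\eta_i+ts]$.

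Define $K$ with these centers and $\delta=2ts$. We have found an event $\mathcal E'\subset\mathcal E$, with $P(\mathcal E\setminus\mathcal E')\le1/n$, on which

$$\Pi_Y(K)\ge1-1/n,\qquad\max_i|\eta_i^\circ|\le B+ts.$$

If $\mathcal E'$ is empty, the first assertion is trivial. Otherwise the second inequality, being non-random, gives Condition 3 with

$$\kappa=\cosh\{(B+ts)/2\}\le e^{ts/2}\cosh(B/2).$$

Let $\theta^\circ$ be a sampling median for $f$ under $\pi(\cdot\mid K)$. On $\mathcal E'$, the inequality $\Pi_Y(A)\le\Phi(-z)$ implies $\Pi_Y(A\mid K)\le\Phi(-z+C/n)$. For $z>C/n$, apply Theorem 1(i) to the prior $\pi(\cdot\mid K)$ and the sets $\{f\le\theta^\circ\}$ and $\{f\ge\theta^\circ\}$, and use (4). This proves the first assertion, which is trivial for smaller $z$.

If $P(\mathcal E)\ge1-\varepsilon$, Condition 2 holds for $\pi$ with $\varepsilon+1/n$ in place of $\varepsilon$. The second assertion follows from (3) and (4).

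For sharpness, fix $0<B'<B$ and take $p=1$, $x_i=1$ and $q_i=1/2$. Use the prior with density proportional to $\exp[n\{\sigma(B')-1/2\}\beta]$ on $[-B-1,B+1]$. The log posterior of $u=\sqrt{n\sigma'(B')}(\beta-B')$ is concave. By Taylor expansion it converges, up to a constant, to

$$\cosh(B'/2)Zu-u^2/2,\qquad Z\sim N(0,1).$$

Here and below we use the standard fact that pointwise convergence of concave functions to a finite limit is locally uniform. If the limit tends to $-\infty$ at infinity, their exponentials also have a common exponential envelope, so normalized densities and their moments converge.

Thus $P(\mathcal E)\to1$ with $s=C/\sqrt n$. Any non-random number is missed with probability at least $2\Phi\{-z/\cosh(B'/2)\}-o(1)$. Let $B'\uparrow B$. ∎

### A.5 Proof of Theorem 4

*Scenario (S1).* Write $\theta=\beta_1$ and take $N$ blocks of $k+1$ subjects. Each block has its own effects $\alpha_1,\dots,\alpha_k$, and its logits are

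$$\alpha_1,\ \dots,\ \alpha_k,\ \theta-\sum_{j=1}^k\alpha_j.$$

Each $\alpha_j$ is the sum of $J$ coefficients with identical design columns. Its prior density $\rho_J$ is a centered normal scale mixture whose variance is Gamma with shape $J$ and rate $\lambda^2/2$. Consequently $\rho_J(x)/\rho_J(0)$ is at most one and tends to one as $J\to\infty$. Also $\alpha_j/\sqrt J$ has a normal limit.

Fix $N$ and $k$, integrate out the effects, and let $J\to\infty$. If a block contains both labels, its marginal likelihood is at most one and tends to the Gaussian measure of a nonempty open cone. This limit does not depend on $\theta$.

If all labels in a block equal one, its marginal likelihood divided by $\rho_J(0)^k$ is bounded by, and converges to, the convolution

$$V(\theta)=\sigma^{*(k+1)}(\theta)=e^{\theta/2}\gamma(\theta).$$

Here $\gamma$ is the $(k+1)$-fold convolution of $1/\{2\cosh(t/2)\}$, which is smooth, even and log-concave. A block of zeros gives $V(-\theta)$.

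For each $\tau\in(0,1)$, the function $e^{-\tau t}\sigma(t)$ is bounded and integrable, so $V(\theta)\le C_\tau e^{\tau\theta}$. Taking $\tau<\lambda/N$ justifies dominated convergence. The posterior of $\theta$ therefore converges in total variation to the density proportional to

$$\exp\{(N_+-N_-)\theta/2-\lambda|\theta|\}\,\gamma(\theta)^M,\qquad M=N_++N_-,$$

where $N_+$ and $N_-$ count the blocks of all ones and all zeros.

Now let $N\to\infty$. The labels are fair coins, so $M\to\infty$ and $(N_+-N_-)/\sqrt M\Rightarrow Z\sim N(0,1)$. The concave log density of $u=\sqrt M\theta$ converges, up to a constant, to $Zu/2-c_ku^2/2$, where $c_k=-\gamma''(0)/\gamma(0)$. The coverage of zero thus tends to

$$P(|Z|\le2z\sqrt{c_k}).$$

The Fourier transform of $1/\{2\cosh(t/2)\}$ is $\pi/\cosh(\pi\xi)$. Hence

$$c_k=\frac{\int\xi^2\cosh^{-k-1}(\pi\xi)\,d\xi}{\int\cosh^{-k-1}(\pi\xi)\,d\xi}\longrightarrow0\quad\text{as }k\to\infty.$$

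Choose $k$, then $N$, then $J$ large enough to make the coverage less than $a$.

Replacing $y$ by $1-y$ reflects the posterior, so zero is a sampling median. Finally, append subjects with $x_i=0$. They leave the posterior unchanged and make the average squared Hellinger distance as small as desired, uniformly in $\beta$.

*Scenario (S2).* Put $Z_n=(2\sum_iY_i-n)/\sqrt n$. Then $Z_n-\sqrt{\log n}\Rightarrow N(a,1)$. In the variable $u=\sqrt n\beta/2$, the log likelihood ratio against zero is $Z_nu-n\log\cosh(u/\sqrt n)$.

Expand this on $|u|\le\log n$ and use concavity outside that range. Uniformly over $|Z_n|\le2\sqrt{\log n}$, the slab posterior of $u$ approaches $N(Z_n,1)$, and the Bayes factor is

$$\lambda\sqrt{2\pi/n}\,e^{Z_n^2/2}\{1+o(1)\}.$$

This gives Conditions 2 and 3. It also shows that $\hat\theta>0$ with probability tending to $\Phi(a)>1/2$, and that $\mathrm{CI}_z=\{0\}$ with probability tending to $\Phi(-a)$. For large $n$ every sampling median is therefore positive, and it is missed on the latter event. ∎

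### A.6 Proof of Theorem 5

Put $\rho=n^{-c/3}$ and $\eta_i^*=x_i^T\beta^*$, so that $|\eta_i^*|\le R\sqrt m$. Constants depend only on $R,L,m,c$, and $n$ is large.

*Step 1: contraction.* We use the testing method of Ghosal et al. [27]. Let $d_H$ be the Hellinger distance between laws of one pair $(x,Y)$. Condition 5 and the Paley–Zygmund inequality give

$$d_H(\beta,\beta')\le C\|\beta-\beta'\|,$$

$$d_H(\beta,\beta^*)^2\ge C^{-1}E\min\{|x^T(\beta-\beta^*)|^2,1\}\ge C^{-1}\min\{\|\beta-\beta^*\|^2,1\}.$$

Under (1), the variables $\lambda\|\beta_g\|$ are independent Gamma$(m_g,1)$. By the triangle inequality,

$$\pi(\|\beta-\beta^*\|\le\rho)\ge e^{-\lambda R}\pi(\|\beta\|\le\rho).$$

If $\lambda^2\ge n$, the last probability exceeds $1/2$, because $E\|\beta\|^2\le(m+1)n^{-c}$. Otherwise $p\le n^{1-c}$, and requiring $\|\beta_g\|\le\rho/\sqrt G$ for all $g$ bounds it below by $e^{-Cp\log n}$. In both cases the ball about $\beta^*$ has prior mass at least $e^{-n\rho^2}$.

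Let $\bar\pi$ be the prior conditioned on this ball. By Jensen's inequality, the logarithm of the likelihood ratio integrated against $\bar\pi$ is at least

$$\sum_i(Y_i-q_i)\int(\eta_i-\eta_i^*)\,d\bar\pi-\frac18\sum_i\int(\eta_i-\eta_i^*)^2\,d\bar\pi.$$

The first sum has independent centered terms of sub-Gaussian norm at most $C\rho$. The second has independent terms of subexponential norm at most $C\rho^2$. So the likelihood ratio integrated against $\pi$ is at least $e^{-C_0n\rho^2}$, with probability at least $1-2e^{-n\rho^2}$.

Put $k=\lceil n\rho^2/\log n\rceil$. Let $\mathcal F$ consist of the $\beta$ with $\|\beta\|\le n^3$ for which at most $k$ groups have $\lambda\|\beta_g\|>C_1\log n$. Since $G\le n^2$, for large enough $C_1$,

$$\pi(\mathcal F^c)\le(2^mGn^{-C_1/2})^k+2^mGe^{-n^2/2}\le e^{-(C_0+1)n\rho^2}.$$

If $\lambda^2\ge n$, the remaining groups have joint norm at most $C_1n^{-c/2}\log n=o(\rho)$. Otherwise $G\le k$. In either case $\mathcal F$ is covered by

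$$G^k(Cn^3/\rho)^{mk}\le e^{Cn\rho^2}$$

Euclidean balls of radius $\rho$.

For laws $P_0,P_1$ at Hellinger distance $d$, there is a test of $P_0$ against the ball of radius $d/2$ about $P_1$ with both errors at most $e^{-nd^2/8}$ [28, Appendix D]. Combine these tests over the cover. For a large constant $M$, this tests $\beta^*$ against $\mathcal F\cap\{\|\beta-\beta^*\|>M\rho\}$ with both errors at most $e^{-(C_0+1)n\rho^2}$. Fubini's theorem now gives

$$E\,\Pi_Y(\|\beta-\beta^*\|>M\rho)\le Ce^{-n\rho^2}.\tag{11}$$

The same argument proves (11) for the posterior $\Pi^{-i}$ that omits subject $i$.

*Step 2: uniform control of the logits.* Put $\delta=\sqrt\rho$ and $r_i=\Pi^{-i}(|\eta_i-\eta_i^*|>\delta)$. Since $x_i$ is independent of $\Pi^{-i}$, Condition 5 and (11) give

$$Er_i\le Ce^{-n\rho^2}+2e^{-1/(C\rho)}.$$

The likelihood of subject $i$ is at most one. It is at least $c_0=\sigma(-R\sqrt m-1)$ when $|\eta_i-\eta_i^*|\le\delta$. Therefore

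$$\Pi_Y(|\eta_i-\eta_i^*|>\delta)\le\min\Big\{1,\frac{r_i}{c_0(1-r_i)}\Big\}\le\frac{2r_i}{c_0}.$$

Take $\eta^\circ=\eta^*$ and sum over $i$. Then $E\,\Pi_Y(K^c)$ decays faster than any power of $n$. By Markov's inequality, with probability tending to one over $X$, Conditions 1–3 hold with $\kappa=1$ and $\varepsilon=1/n$. Since $\delta^{1/3}=n^{-c/18}$, (3) proves (i).

*Step 3: an inactive group.* Let $\nu$ be the posterior law of the logits in the model without group $g$. Step 2 applies to that model. The pair consisting of $\nu$ and the remaining data is independent of the covariates $x_{ig}$.

The posterior density of $u=\sqrt n\beta_g$ is proportional to $e^{-\lambda\|u\|/\sqrt n}\Lambda_n(u)$, where

$$\Lambda_n(u)=\int e^{H_n}\,d\nu,\qquad H_n=\sum_i\{Y_ia_i-\psi(\eta_i+a_i)+\psi(\eta_i)\},\qquad a_i=\frac{x_{ig}^Tu}{\sqrt n}.$$

The function $\Lambda_n$ is log-concave, being a marginal of a log-concave function [24].

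Let $\xi_n=n^{-1/2}\sum_i(Y_i-q_i)x_{ig}$ and $\Sigma_n=\operatorname{Var}\xi_n$. The eigenvalues of $\Sigma_n$ are bounded above and away from zero. For some $\tilde\eta_i$ between $\eta_i$ and $\eta_i+a_i$,

$$H_n=\xi_n^Tu-\sum_i\{\sigma(\eta_i)-q_i\}a_i-\frac12\sum_i\sigma'(\tilde\eta_i)a_i^2.$$

Fix $u$ and draw $\eta$ from $\nu$. With probability tending to one, $\max_i|\eta_i-\eta_i^*|\le\delta$. On that event the middle sum has conditional mean zero and variance $O(\delta^2)$, and the last sum equals $u^T\Sigma_nu+o_P(1)$.

Convexity of $\psi$ gives $H_n\le\sum_i\{Y_i-\sigma(\eta_i)\}a_i$, so $Ee^{2H_n}\le e^{2L^2\|u\|^2}$. The same bound holds for $Ee^{2\xi_n^Tu}$. By uniform integrability,

$$\Lambda_n(u)-\exp(\xi_n^Tu-u^T\Sigma_nu/2)\longrightarrow0\quad\text{in }L^1.$$

Every subsequence has a further subsequence on which $m_g$ and the position of the coordinate are constant, $\Sigma_n\to\Sigma$, $\xi_n\Rightarrow N(0,\Sigma)$, and $\lambda/\sqrt n\to\lambda_0\in[0,\infty]$. By concavity, $\Pi_Y(f\le0)$ then converges in law to a variable $U$, identified as follows.

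If $\lambda_0<\infty$, then $U$ is the corresponding posterior probability in a Gaussian linear model with true coefficient zero and prior $e^{-\lambda_0\|u\|}$. By symmetry, $U$ and $1-U$ have the same law. By (2), each is at most $\Phi(-z)$ with probability at most $\Phi(-z)$.

If $\lambda_0=\infty$, the posterior of $\lambda\beta_g$ converges to its prior, and $U=1/2$.

In both cases the portmanteau theorem proves (ii). ∎
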